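# Frequent Connected Induced Subgraph Mining in Graphs of Bounded Tree-width: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of listing, up to isomorphism, the connected graphs that occur as induced subgraphs in at least a given number of labeled transaction graphs. Horváth, Otaki, and Ramon proved that this can be done in incremental polynomial time if the tree-width of the transaction graphs is at most a constant $k$. We give a short proof of their theorem. It rests on one observation: a proper part of a connected pattern that is attached to the rest through at most $k+1$ vertices has at most $k+1$ connected components, and each of them is a smaller pattern. The patterns already listed therefore bound the table sizes of a simple dynamic program. The proof needs neither a refinement operator nor an analysis of cut vertices.

## 1 Introduction

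Frequent graph mining algorithms usually alternate between generating candidate patterns and matching them against a database. In the *frequent connected induced subgraph mining* (FCISM) problem, the matching operator is induced subgraph isomorphism, which is NP-complete already for tree-width 2 [9]. Nevertheless, Horváth, Otaki, and Ramon [6, Theorem 3] showed that the FCISM problem can be solved in incremental polynomial time for every fixed bound $k$ on the tree-width. The purpose of this paper is to give a simpler proof of that theorem.

The proof in [6], the only one we are aware of, follows the approach of Horváth and Ramon [7] for ordinary subgraphs. It generates candidates with a refinement operator and matches them with the dynamic program of Hajiaghayi and Nishimura [5], whose states are called iso-quadruples. Four lemmas on cut vertices [6, Lemmas 4–7] show that all but polynomially many states of a candidate are equivalent to states of earlier patterns. The recurrences are then reworked, by adapting arguments from [7], so that they use the remaining states together with the stored ones.

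Our proof uses none of these steps. A bag of a tree-decomposition cuts off a part of a connected pattern. Unless this part is the whole pattern, it is a disjoint union of at most $k+1$ smaller connected patterns. If $N$ patterns have been listed, they give at most $(N+1)^{k+1}$ such unions, and we can afford to write all of them down. We then traverse the tree-decomposition, forming unions of vertex sets and discarding those that are not on this list or are equivalent to a set already kept. Every state is an actual vertex set of the transaction graph, so no compatibility conditions are needed. The new patterns appear among these sets, so no candidates have to be generated separately. We use only two outside results, both also needed in [6]: for fixed $k$, tree-decompositions can be computed and isomorphism can be tested in polynomial time.

Several ingredients come from earlier work. The ideas of identifying partial solutions that are isomorphic relative to a bag, and of charging their number to the patterns already listed, are from [6, 7]. Isomorphic partial solutions are also merged by Bodlaender, Nederlof, and van der Zanden [4]. Our outer loop is a form of levelwise search [8], and exchanging partial solutions across a bag is a standard argument in dynamic programming on tree-decompositions (cf. [1]). Our contribution is the count by connected components and the shorter algorithm and proof that it permits.

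Section 2 fixes the notation. Section 3 gives a generic mining algorithm and two conditions for its correctness. Section 4 shows how to meet them efficiently for bounded tree-width, which completes the proof. Section 5, which is not needed for the theorem, makes the exponent of $N$ in the running time independent of $k$. Section 6 concludes.

## 2 Preliminaries

**Graphs** Graphs are finite, simple, and undirected, with labels on their vertices and edges. Isomorphisms preserve labels. We write $G[U]$ for the subgraph induced by $U\subseteq V(G)$, and $H\simeq G$ if $H$ and $G$ are isomorphic. A *copy* of $H$ in $G$ is a set $A\subseteq V(G)$ with $G[A]\simeq H$, and $H\preccurlyeq_i G$ means that a copy exists. Connected graphs are nonempty. Membership of a graph in a list of graphs is always meant up to isomorphism.

**Tree-width** A *tree-decomposition* of $G$ is a rooted tree with a *bag* $X_z\subseteq V(G)$ at each node $z$, such that each edge lies in some bag and the nodes whose bags contain any given vertex form a nonempty subtree. Its *width* is $\max_z|X_z|-1$. The *tree-width* of $G$ is the least width of a tree-decomposition of $G$.

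Let $V_z$ be the union of the bags in the subtree rooted at $z$, and let $I_z=V_z\setminus X_z$. A vertex of $I_z$ lies in no bag outside this subtree. Hence:

- **(T1)** No edge joins $I_z$ to $V(G)\setminus V_z$.
- **(T2)** If $y$ is a child of $z$, then $I_y\subseteq I_z$, and $I_y\cap V_{y'}=\emptyset$ for every other child $y'$ of $z$.

Throughout the paper $k$ is a constant. We use two theorems of Bodlaender.

**Fact 1** [3]. *In linear time one can decide whether a graph has tree-width at most $k$ and, if so, compute a tree-decomposition of width at most $k$.*

By duplicating nodes, we may assume that every node has at most two children.

**Fact 2** [2]. *Isomorphism of unlabeled graphs of tree-width at most $k$ can be decided in polynomial time.*

Fact 2 extends to labeled graphs by a folklore encoding. Rename the labels occurring in the two graphs as $2,3,\dots$, using different numbers for vertex labels and edge labels. Subdivide each edge by a vertex carrying its label, and then replace each label $i$ by $i$ pendant vertices. The result has tree-width at most $\max(k,2)$. It determines the labeled graph up to isomorphism, because the added pendant vertices are exactly its vertices of degree one. By giving individual vertices private labels, we can also require the isomorphism to fix them.

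**Listing algorithms** An algorithm runs in *incremental polynomial time* if the time until its first output, between consecutive outputs, and from its last output to termination is polynomial in the combined size of the input and the output printed so far.

## 3 A Generic Mining Algorithm

**The FCISM Problem:** *Given* a multiset $DB$ of graphs and an integer $t>0$, *list* one graph from each isomorphism class of connected graphs $H$ that are *frequent*, i.e., that satisfy $H\preccurlyeq_i G$ for at least $t$ members $G$ of $DB$.

Algorithm 1 reduces this problem to a procedure $\mathrm{Extend}(G,\mathcal F)$. Given a graph $G$ and a list $\mathcal F$ of connected graphs, the procedure must return a list of graphs with two properties:

- **(i)** Every graph on the list is an induced subgraph of $G$.
- **(ii)** The list contains every connected $H\preccurlyeq_i G$ whose proper connected induced subgraphs all belong to $\mathcal F$.

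**Algorithm 1** (input: $DB$ and $t$)

```
1: F := ∅
2: repeat
3:    forall G ∈ DB do L_G := Extend(G, F)
4:    forall connected H that belong to at least t of the lists L_G do
5:       if H ∉ F then print H and add it to F
6: until nothing was printed in this round
```

**Theorem 1.** *Let $\mathcal G$ be a graph class that is closed under induced subgraphs and has a polynomial-time isomorphism test. If $\mathrm{Extend}$ satisfies (i) and (ii) and runs in polynomial time on graphs from $\mathcal G$, then Algorithm 1 solves the FCISM problem for $\mathcal G$ in incremental polynomial time.*

*Proof.* By (i), every printed graph is frequent, and line 5 prevents repetitions. Suppose that some frequent connected graph is missing from $\mathcal F$ at the start of a round, and let $H$ be one with the fewest vertices. Its proper connected induced subgraphs are frequent, so they belong to $\mathcal F$. By (ii), $H$ is printed in this round. Thus the algorithm stops only when its output is complete.

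A round takes time polynomial in the size of $DB$ and of the list $\mathcal F$ at its start. The first round starts with $\mathcal F=\emptyset$, and every round except the last prints a graph. Each waiting time is therefore covered by at most two rounds, both of which start from graphs already printed. □

## 4 The Case of Bounded Tree-width

We now prove the main theorem of [6].

**Theorem 2.** *For every constant $k$, the FCISM problem for transaction graphs of tree-width at most $k$ can be solved in incremental polynomial time.*

This class is closed under induced subgraphs. By Fact 2 and Theorem 1, it only remains to implement $\mathrm{Extend}$.

### 4.1 Fragments

A *fragment* of a graph $H$ is a graph $H[B]$, where $B\subsetneq V(H)$ and at most $k+1$ vertices of $B$ have a neighbor outside $B$.

Given $\mathcal F$, let $\mathcal Q$ be the list of all disjoint unions of at most $k+1$ members of $\mathcal F$. Members may be repeated, and the empty graph is included. Then $|\mathcal Q|\le(|\mathcal F|+1)^{k+1}$, and $\mathcal Q$ can be computed in polynomial time.

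**Lemma 1.** *If $H$ is connected and all its proper connected induced subgraphs belong to $\mathcal F$, then all its fragments belong to $\mathcal Q$.*

*Proof.* Let $H[B]$ be a fragment. As $H$ is connected and $B\ne V(H)$, every component of $H[B]$ contains a vertex with a neighbor outside $B$. So there are at most $k+1$ components, and each is a proper connected induced subgraph of $H$. □

### 4.2 Dynamic Programming on Vertex Sets

Fix a tree-decomposition of $G$ of width at most $k$ with at most two children per node. Call two sets $U,U'\subseteq V_z$ *$z$-equivalent* if $U\cap X_z=U'\cap X_z$ and some isomorphism from $G[U]$ to $G[U']$ fixes every vertex of $U\cap X_z$. This is an equivalence relation, and it can be tested in polynomial time by Fact 2 and the remark following it.

**Algorithm 2** $\mathrm{Extend}(G,\mathcal F)$

1. Compute $\mathcal Q$ and the tree-decomposition.
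2. For each node $z$, in postorder:
   - let $\mathcal C_z$ consist of all unions of a subset of $X_z$ with one member of $\mathcal R_y$ for each child $y$ of $z$;
   - let $\mathcal R_z$ consist of one set from each $z$-equivalence class of $\{U\in\mathcal C_z: G[U]\in\mathcal Q\}$.
3. Return the graphs $G[U]$ for all $U\in\bigcup_z\mathcal C_z$.

In particular, if $z$ is a leaf, then $\mathcal C_z$ consists of the subsets of $X_z$.

**Lemma 2.** *Algorithm 2 runs in time polynomial in the size of $G$ and $\mathcal F$, provided that all these graphs have tree-width at most $k$.*

*Proof.* Let $n=|V(G)|$. For each $U\in\mathcal R_z$, choose an isomorphism $\varphi_U$ from $G[U]$ onto a member $Q$ of $\mathcal Q$. Record $Q$ and the restriction of $\varphi_U$ to $U\cap X_z$. If $U$ and $U'$ have the same record, then $\varphi_{U'}^{-1}\circ\varphi_U$ shows that they are $z$-equivalent, so $U=U'$. The restriction is a partial map from $X_z$ to $V(Q)$, and $|V(Q)|\le n$. Therefore
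$$|\mathcal R_z|\le|\mathcal Q|\,(n+1)^{k+1}\qquad\text{and}\qquad|\mathcal C_z|\le 2^{k+1}|\mathcal Q|^2(n+1)^{2k+2}. \tag{1}$$
Computing $\mathcal R_z$ takes at most $|\mathcal Q|+|\mathcal R_z|$ isomorphism tests for each member of $\mathcal C_z$. The claim follows from Facts 1 and 2. □

The next lemma shows that one set from each equivalence class is enough.

**Lemma 3.** *Let $A$ be a copy of $H$ in $G$, and let $U\subseteq V_z$ be $z$-equivalent to $A\cap V_z$. Then $(A\setminus V_z)\cup U$ is a copy of $H$, and it differs from $A$ only within $I_z$.*

*Proof.* The second claim holds because $U\cap X_z=A\cap X_z$. For the first, take an isomorphism $\varphi$ from $G[A\cap V_z]$ to $G[U]$ that fixes every vertex of $A\cap X_z$, and extend it by the identity on $A\setminus V_z$. Only pairs $u\in A\cap V_z$, $v\in A\setminus V_z$ need to be checked. If $u\in X_z$, then both $u$ and $v$ are fixed. Otherwise $u$ and $\varphi(u)$ both lie in $I_z$, and by (T1) neither is adjacent to $v$. □

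**Lemma 4.** *If $H\preccurlyeq_i G$ and all fragments of $H$ belong to $\mathcal Q$, then some $\mathcal C_z$ contains a copy of $H$.*

*Proof.* Suppose that no $\mathcal C_z$ contains a copy of $H$. We show the following for every node $z$, by induction from the leaves:

> (∗) Every copy of $H$ can be changed within $I_z$ into a copy whose intersection with $V_z$ belongs to $\mathcal R_z$.

Take any copy and apply (∗) to the children of $z$, if there are any, one after the other. By (T2), all changes lie within $I_z$, and the change for one child does not affect the intersection obtained for the other. We get a copy $A$ with $A\cap V_y\in\mathcal R_y$ for every child $y$. Hence
$$B:=A\cap V_z=(A\cap X_z)\cup\bigcup_{y\text{ child of }z}(A\cap V_y)\ \in\ \mathcal C_z .$$
By our supposition, $B\ne A$. By (T1), only vertices of $B\cap X_z$ can have neighbors in $A\setminus B$. So $G[B]$ is a fragment of $G[A]\simeq H$, and it belongs to $\mathcal Q$. Thus $\mathcal R_z$ contains a set that is $z$-equivalent to $B$, and Lemma 3 gives (∗) for $z$.

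At the root $r$ we have $V_r=V(G)$. Since a copy of $H$ exists, (∗) yields one in $\mathcal R_r\subseteq\mathcal C_r$, a contradiction. □

*Proof of Theorem 2.* Algorithm 2 satisfies (i) by construction and (ii) by Lemmas 1 and 4. It runs in polynomial time by Lemma 2. Theorem 1 now applies. □

## 5 A Shorter List of Fragments

The proof of Theorem 2 is complete. In its running time, however, the exponent of $|\mathcal F|$ grows with $k$, which is not the case for the algorithm in [6]. This can be avoided by changing only the list $\mathcal Q$. The construction borrows the one-vertex extensions of [6, Theorem 5].

**Proposition 1.** *For transaction graphs of tree-width at most a constant $k$, the list $\mathcal Q$ can be chosen so that each round of Algorithm 1 takes time $(|\mathcal F|+1)^4$ times a polynomial in the size of $DB$.*

*Proof.* Let $\mathcal F^+$ consist of $\mathcal F$ and all graphs obtained from a member of $\mathcal F$ by adding one vertex of degree at most $k$, with labels taken from $DB$. For each $P\in\mathcal F^+$ and each $S\subseteq V(P)$ with $|S|\le k+1$, form all graphs obtained from $P$ by deleting at most $k$ components of $P-S$. Let $\mathcal Q$ consist of those of tree-width at most $k$, together with the empty graph.

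Up to factors polynomial in the size of $DB$, the list $\mathcal Q$ has length at most $|\mathcal F|+1$, and by (1) the lists $\mathcal C_z$ and $L_G$ have length at most $(|\mathcal F|+1)^2$. Comparing their members pairwise gives the time bound.

It remains to verify Lemma 1 for this $\mathcal Q$ and for $H\preccurlyeq_i G\in DB$. Let $H[B]$ be a nonempty fragment, so that $H$ has at least two vertices.

We first show that $H\in\mathcal F^+$. A graph of tree-width at most $k$ with at least two vertices has two vertices of degree at most $k$. This is clear if it has at most $k+1$ vertices. Otherwise, take an unrooted decomposition of width at most $k$ in which no bag is contained in an adjacent bag. It has two leaves, and each holds a vertex that lies in no other bag. Now apply this to an end block of $H$, which contains at most one cut vertex of $H$. We obtain a non-cut vertex $v$ of degree at most $k$ in $H$. Then $H-v\in\mathcal F$, so $H\in\mathcal F^+$.

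The graph $H[B]$ has at most $k+1$ components. As $H$ is connected, adding at most $k$ components of $H-B$, each joining at least two of the current components, turns $H[B]$ into a connected induced subgraph $P$ of $H$. Either $P=H$ or $P\in\mathcal F$, so $P\in\mathcal F^+$. Let $S$ be the set of vertices of $B$ with a neighbor outside $B$. The added components are components of $P-S$, and hence $H[B]\in\mathcal Q$. □

## 6 Concluding Remarks

For every fixed bound on the tree-width, the FCISM problem can be solved in incremental polynomial time because each fragment of a smallest unlisted pattern consists of a bounded number of listed patterns. This is consistent with the NP-completeness of induced subgraph isomorphism, since the list $\mathcal F$ may be exponentially larger than the next pattern.

Our time bounds depend on $|\mathcal F|$ in an essential way. The argument therefore does not settle the question, raised in [6], of whether polynomial delay is possible. We also make no claim about the practical speed of the algorithm.
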